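# Exact Nash Equilibria and Sharp Error Rates for a Class of Mean-Field Games with Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-agent *best time to sell* game with relative performance, for which Huang and Xie obtained an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$. For every $N\ge2$ we prove that the game has exactly one symmetric Nash equilibrium ($\epsilon=0$) in decentralized stopping times. For large $N$ there is no other decentralized equilibrium. When immediate selling is not optimal in the limit, we also determine the exact errors. The rule of Huang and Xie has error $\kappa N^{-2}+O(N^{-3})$, and an explicit correction has error $O(N^{-4})$. If the deviating agent observes all assets, the least error of a decentralized strategy set is $(\Lambda+o(1))/N$. The constants $\kappa,\Lambda>0$ are explicit.

## I. Introduction

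Large-population games are commonly analyzed through their mean-field limit [2], [3]. The limit yields decentralized strategies, which use only an agent's own state. Their quality with $N$ agents is measured by the largest gain $\epsilon$ from a unilateral deviation. For timing decisions this approach is developed in [4]–[6]. Huang and Xie [1] apply it to agents who choose when to sell an asset and compare their proceeds with the population average. Their main result [1, Theorem 4.1] is that a constant selling threshold is an $\epsilon$-Nash equilibrium, with an estimate of order $N^{-1/2}$.

Later approximate equilibrium theorems for stopping games include [7], [8, Theorem 6.6], which gives $\epsilon\to0$, and [9, Theorem 5.1], which gives order $N^{-1/2}$. Exact equilibria are known in some special stopping games, such as [10] and the contests of [11], [12], whose rewards depend only on the ranks of the stopped levels. For games of regular control, order $1/N$ is obtained in [13] under smoothness assumptions and in [14] for linear-quadratic models. Exact decentralized equilibria of such games are studied in [15], [16]. None of these results covers the game of [1], where a best response solves a nonlinear, time-inhomogeneous stopping problem.

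We strengthen the theorem of [1] in three ways.

(i) We remove the error. For every $N\ge2$ there is a unique symmetric decentralized equilibrium, given by an index rule (Theorem 3.1). For large $N$ it is the only decentralized equilibrium, and its boundary is uniformly within $O(1/N)$ of the mean-field threshold (Theorem 3.2). For $N=2$, asymmetric equilibria can exist.

(ii) When the initial price is below the threshold, as assumed in [1], the error of the threshold rule has exact order $N^{-2}$. A closed-form correction lowers it to $O(N^{-4})$ (Theorem 4.1).

(iii) Under the same assumption, these three strategy sets have error $(\Lambda+o(1))/N$ against fully informed deviations, and no decentralized strategy set does asymptotically better (Theorem 5.1).

Several tools come from earlier work. Our index is of Gittins type [17], [18], and such indices are combined with fixed point theorems for mean-field games in [19]. The martingale identity for the loss of a stopping rule follows Beibel and Lerche [20]. Uniqueness uses the Lasry–Lions device of adding two equilibrium inequalities [3]; here the required sign at finite $N$ comes from Laplace transforms. A related uniqueness result for static two-player Tullock contests is [21].

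Section II sets up the game. Section III solves its finite-population consistency condition. Sections IV and V treat decentralized and centralized deviations, and Section VI concludes.

## II. Formulation

### A. Optimal stopping with relative performance

Throughout, $\sigma,x,K,l_1,l_2>0$, $\beta>\max(\alpha,0)$ and $0\le\theta<1$. This is the setting of Problem (I) in [1], without the noninteracting case $\theta=1$. For independent Brownian motions $W^1,\dots,W^N$, let
$$dX^i_t=\alpha X^i_t\,dt+\sigma X^i_t\,dW^i_t,\quad X_0^i=x,\qquad D_t=e^{-\beta t},\qquad Y^i_t=D_tX^i_t .$$
Let $\mathcal S^i$ be the set of stopping times of the augmented filtration of $W^i$, and $\mathcal S$ that of the joint filtration $(\mathcal F_t)$. Stopping times may be infinite and are identified when a.s. equal. Terms with a factor $D_\tau$ are zero on $\{\tau=\infty\}$. With $y_j=Y^j_{\tau_j}$, agent $i$ maximizes
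$$\mathcal J_i(\tau_i,\tau_{-i})=\mathbb E\Big[y_i\,g\Big(\frac1N\sum_{j=1}^Ny_j\Big)-KD_{\tau_i}\Big],\qquad g(s)=\theta+\frac{1-\theta}{l_1+l_2s}.$$
The function $g$ is decreasing and convex, and each of its derivatives is bounded on $[0,\infty)$.

**Definition 2.1.** A strategy set $\mathcal T=(\tau_1,\dots,\tau_N)$ is *decentralized* if $\tau_i\in\mathcal S^i$ for all $i$. It is *symmetric* if each $\tau_i$ is the same functional of $W^i$. Its error is
$$\epsilon_N(\mathcal T)=\max_i\sup_{\tau\in\mathcal S^i}\{\mathcal J_i(\tau,\tau_{-i})-\mathcal J_i(\tau_i,\tau_{-i})\}.$$
Its *centralized error* $\bar\epsilon_N(\mathcal T)$ is defined with $\mathcal S$ in place of $\mathcal S^i$.

**Problem (I).** Find an *equilibrium*, that is, a decentralized $\mathcal T$ with $\epsilon_N(\mathcal T)=0$.

Constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend on $N$ or on the stopping times.

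### B. Estimates for a single agent

We drop the agent's index. For a constant or a continuous function $a$, put $T_a=\inf\{t:X_t\ge a(t)\}$. Let $\delta=\beta-\alpha$ and $\nu=1+2\delta/\sigma^2>1$. Then $Y_t\to0$ and $Y^\nu$ is a martingale. Hence $\mathbb E\sup_tY_t<\infty$, $\mathbb EY_\tau^\nu\le x^\nu$ and $\mathbb EY_\tau\le x$.

Let $\rho_n$ be the positive root of $\frac12\sigma^2\rho(\rho-1)+\alpha\rho=n\beta$, and set
$$k=\rho_1>1,\qquad \widehat K=\frac{k}{k-1}K .$$
Since $D^nX^{\rho_n}$ is a martingale,
$$\mathbb E[D^n_\tau X_\tau^{\rho_n}]\le x^{\rho_n},\quad\text{with equality if }\tau\le T_H\text{ for some constant }H. \tag{1}$$
Write $\Theta(\tau)=x^k-\mathbb E[D_\tau X_\tau^k]\ge0$. Young's inequality $z\le z^k/k+(k-1)/k$ at $z=X_\tau/x$ gives
$$x-\mathbb EY_\tau\ge\tfrac{k-1}{k}\,x\,\mathbb E[1-D_\tau]. \tag{2}$$
The constant is best possible, as $\tau=T_z$ with $z\downarrow x$ shows.

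If $\phi\in C^2[0,\infty)$ has $\phi'$ and $y\phi''$ bounded, Itô's formula and dominated convergence give
$$\mathbb E\phi(Y_\tau)=\phi(x)-\mathbb E\int_0^\tau\mathcal L\phi(Y_t)\,dt,\qquad \mathcal L\phi=\delta y\phi'-\tfrac12\sigma^2y^2\phi''. \tag{3}$$
Fix $H\ge x$. Since $Y_t\le HD_t$ up to $T_H$, it follows that for $r\in C^2[0,H]$ and $\tau,\tau'\le T_H$,
$$|\mathbb Er(Y_\tau)-\mathbb Er(Y_{\tau'})|\le C\sup_{[0,H]}(|r'|+|r''|)\;\mathbb E|D_\tau-D_{\tau'}|. \tag{4}$$

**Lemma 2.1.** *Let $\phi\in C^1[0,\infty)$ be concave and nondecreasing, and let $H\ge x$ satisfy $H\phi'(H)\ge\widehat K$. Replacing $\tau$ by $\tau\wedge T_H$ does not decrease $\mathbb E[\phi(Y_\tau)-KD_\tau]$.*

*Proof.* Put $T=T_H$. On $\{T<\tau\}$, inequality (2) restarted at $T$ reads
$$\mathbb E[Y_T-Y_\tau\mid\mathcal F_T]\ge\tfrac{k-1}kH\,\mathbb E[D_T-D_\tau\mid\mathcal F_T].$$
Now use $\phi(Y_T)-\phi(Y_\tau)\ge\phi'(Y_T)(Y_T-Y_\tau)$ and $\phi'(Y_T)\ge\phi'(H)\ge\widehat K/H$. ∎

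Fix $0<\underline a<H$. Call $a:[0,\infty)\to[\underline a,H]$ *slow* if $\log a$ is Lipschitz with constant $\beta/(2k)$.

**Lemma 2.2.** *If $a$ is slow and $a(0)\ge x$, then for every $\tau$,*
$$\mathbb E|D_\tau-D_{T_a}|+\mathbb E|Y_\tau-Y_{T_a}|\le C\big(\mathbb E[D_\tau|X_\tau^k-a(\tau)^k|]+\Theta(\tau)\big).$$
*For any two slow functions $a,\tilde a$, the left side at $\tau=T_{\tilde a}$ is at most $C\|a-\tilde a\|_\infty$.*

*Proof.* Put $T=T_a$, $M_t=D_tX_t^k$ and $U(t)=D_ta(t)^k$, so that $M_T=U(T)$. The martingale $M$ is bounded up to $T$. Hence $\mathbb E[M_T-M_\tau;\tau\le T]=0$ and $\mathbb E[M_T-M_\tau;\tau>T]=\Theta(\tau)$. Since $-U'\ge\frac\beta2\underline a^kD$ a.e.,
$$\begin{aligned}\tfrac12\underline a^k\,\mathbb E|D_\tau-D_T|&\le\mathbb E|U(\tau)-U(T)|\\&=\mathbb E[U(\tau)-M_\tau;\tau\le T]+\mathbb E[M_\tau-U(\tau);\tau>T]+\Theta(\tau).\end{aligned}$$
Also $|Y_\tau-Y_T|\le D_\tau|X_\tau-a(\tau)|+2H|D_\tau-D_T|$ and $|z-a|\le a^{1-k}|z^k-a^k|$. This proves the first claim.

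For the second, assume by symmetry that $a(0)\ge\tilde a(0)$. If $x>a(0)$, both times are zero. Otherwise apply the first claim, with $\Theta(\tau)=0$ and $|X_\tau-a(\tau)|\le\|a-\tilde a\|_\infty$. ∎

### C. The limiting problem

For $\pi>0$ define
$$J_\pi(\tau)=\mathbb E[\pi Y_\tau-KD_\tau],\qquad b_\pi=\widehat K/\pi,\qquad R_\pi(\tau)=J_\pi(T_{b_\pi})-J_\pi(\tau).$$
If $b_\pi\le x$, then $R_\pi\ge0$ by (2). If $b_\pi>x$, then (1) gives
$$R_\pi(\tau)=\mathbb E[D_\tau q_\pi(X_\tau)]+\frac{\widehat K}{kb_\pi^k}\Theta(\tau),\qquad q_\pi(z)=\frac{\widehat K}{k}\Big(\frac z{b_\pi}\Big)^k-\pi z+K. \tag{5}$$
The function $q_\pi$ is strictly convex, with $q_\pi(b_\pi)=q'_\pi(b_\pi)=0$ and $q''_\pi(b_\pi)=(k-1)\pi/b_\pi$. So $T_{b_\pi}$ is optimal in both cases. Its mean proceeds are
$$\mathsf m(\pi)=\mathbb EY_{T_{b_\pi}}=x\min\{1,(x/b_\pi)^{k-1}\}.$$

The map $g\circ\mathsf m$ is continuous and nonincreasing, with values in $[g(x),g(0)]$. It therefore has a unique fixed point $p$. Set
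$$b=b_p,\qquad m=\mathsf m(p),\qquad B=2\max\{x,\widehat K/g(x)\}\ge2b .$$
The strategy set of [1] is $\mathcal T^*=(T^1_b,\dots,T_b^N)$; there $p,b,k$ are denoted $\bar\theta_1,x^*,k_2$. The condition $x<b$ is equivalent to $xg(x)<\widehat K$.

**Remark 2.1.** The estimate in [1] uses second moments of $Y_\tau$. If $\beta<\alpha+\sigma^2/2$, these are not uniformly bounded: stopping $Y$ at a level $z>x$ gives $\mathbb EY_\tau^2=x^\nu z^{2-\nu}$ with $\nu<2$. Our proofs include this range.

## III. Consistency condition of the finite-population problem

### A. Best responses

Call $A:(0,\infty)\to(0,\infty)$ *admissible* if $A(y)/y$ is bounded and $\log A$ is Lipschitz in $\log y$. Define
$$F_A(\tau)=\mathbb E\int_0^\tau(\beta KD_t-A(Y_t))\,dt,\qquad I_A(y)=\inf_{\mathbb P(\tau>0)>0}\frac{\mathbb E\int_0^\tau A(yY_t/x)\,dt}{\mathbb E[1-D_\tau]},$$
$$\tau_A=\inf\{t:I_A(Y_t)\ge KD_t\}.$$
The map $A\mapsto I_A$ is monotone and positively homogeneous, and $I_{A(\lambda\,\cdot)}(y)=I_A(\lambda y)$. Thus multiplicative bounds on $A$ pass to $I_A$, and in particular $I_A$ is continuous. By (2) and (3), $A(y)=\delta y$ has index $\frac{k-1}ky$.

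**Lemma 3.1.** *For admissible $A$, the time $\tau_A$ is the unique maximizer of $F_A$. If $A_n$ are admissible and $A_n/A\to1$ uniformly, then $\tau_{A_n}\to\tau_A$ a.s.*

*Proof.* We use a standard theorem ([22, Appendix D], [23, Section 2]). For an adapted reward that is continuous on $[0,\infty]$ and dominated by an integrable variable, the first time it meets its Snell envelope is the smallest optimal time. Here the Markov property shows that the envelope exceeds the reward by $w(D_t,Y_t)$, where
$$w(d,y)=\sup_\tau\Big\{Kd\,\mathbb E[1-D_\tau]-\mathbb E\int_0^\tau A(yY_t/x)\,dt\Big\}.$$
This continuous function vanishes exactly when $I_A(y)\ge Kd$. So $\tau_A$ is the smallest maximizer.

Next, $\tau_{\lambda A}\to\tau_A$ a.s. as $\lambda\to1$. For $\lambda\downarrow1$ this follows from continuity of paths. For $\lambda\uparrow1$, note that on $\{\tau_A<\infty\}$ the process $Y$ revisits $Y_{\tau_A}$ at times $t>\tau_A$ arbitrarily close to $\tau_A$. At such times $I_A(Y_t)>KD_t$, so $\tau_A\le\tau_{\lambda A}\le t$ for $\lambda$ near $1$. The second assertion now follows by monotonicity.

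Finally, let $\tau$ maximize $F_A$, and put $\tau'=\tau_{\lambda A}$ with $\lambda<1$. Then
$$F_A(\tau\vee\tau')-F_A(\tau')=F_A(\tau)-F_A(\tau\wedge\tau')\ge0 .$$
Since $F_{\lambda A}(\cdot)=\lambda F_A(\cdot)+(1-\lambda)K\,\mathbb E[1-D_\cdot]$, we obtain
$$0\ge F_{\lambda A}(\tau\vee\tau')-F_{\lambda A}(\tau')\ge(1-\lambda)K\,\mathbb E[D_{\tau'}-D_{\tau\vee\tau'}].$$
Hence $\tau\le\tau_{\lambda A}$, and letting $\lambda\uparrow1$ gives $\tau\le\tau_A$. ∎

For $s\ge0$, the function $\phi_s(y)=yg(s+y/N)$ is concave and increasing. Put $A_s=\mathcal L\phi_s$.

**Lemma 3.2.** *Let $S,S'\ge0$ be random variables with means at most $x$. Then $\mathbb EA_S$ is admissible and*
$$\sup_{y>0}|\log\mathbb EA_S(y)-\log\mathbb EA_{S'}(y)|\le C\,\mathbb E|S-S'|.$$

*Proof.* With $u=l_1+l_2s$ and $z=l_2y/N$,
$$A_s(y)=\delta\theta y+(1-\theta)\Big(\frac{\delta uy}{(u+z)^2}+\frac{\sigma^2uzy}{(u+z)^3}\Big).$$
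Inspecting each term gives $y\,\partial_y\log A_s\in[-1,2]$ and $u\,\partial_u\log A_s\in[-2,1]$. The first bound and $A_s(y)\le Cy$ give admissibility. The second gives
$$(l_1/u)^2A_0\le A_s\le(u/l_1)A_0,\qquad |\partial_sA_s|\le2(l_2/l_1)A_0.$$
By Jensen's inequality $\mathbb EA_S\ge(1+l_2x/l_1)^{-2}A_0$, and likewise for $S'$. The estimate follows. ∎

For a decentralized strategy set, write
$$S_i=\frac1N\sum_{j\ne i}y_j,\qquad\pi_i=\mathbb Eg(S_i)\in[g(x),g(0)],\qquad\phi^i=\mathbb E\phi_{S_i},\qquad A^i=\mathbb EA_{S_i}.$$
For $\tau\in\mathcal S^i$, independence and (3) give $\mathcal J_i(\tau,\tau_{-i})=\phi^i(x)-K+F_{A^i}(\tau)$. So agent $i$ has the unique best response $\tau_{A^i}$.

On $[0,B]$ we have $(\phi^i)'=\pi_i+O(1/N)$, and the next two derivatives are $O(1/N)$. Lemma 2.1 and uniqueness of the best response then imply
$$\tau_{A^i}\le T_B\qquad\text{for all large }N. \tag{6}$$

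### B. The symmetric equilibrium

For a law $\mu$ on $[0,\infty)$ with mean at most $x$, let $A^\mu=\mathbb EA_S$, where $NS$ is a sum of $N-1$ independent variables with law $\mu$. Symmetric equilibria correspond one-to-one to solutions of the consistency condition
$$\mu=\operatorname{Law}(Y_{\tau_{A^\mu}}). \tag{7}$$

**Theorem 3.1.** *For every $N\ge2$, equation (7) has exactly one solution $\mu$. Hence Problem (I) has exactly one symmetric equilibrium $\mathcal T^{\rm eq}$, namely*
$$\tau_i=\inf\{t:\ I_{A^\mu}(e^{-\beta t}X^i_t)\ge Ke^{-\beta t}\}.$$

*Proof. Existence.* Let $\mathcal M$ be the set of laws with $\int y^\nu d\mu\le x^\nu$. It is convex and, since $\nu>1$, compact for the Wasserstein distance $\mathcal W_1$. Survival functions embed it affinely and isometrically in $L^1(0,\infty)$. The right side of (7) maps $\mathcal M$ into itself.

If $\mu_n\to\mu$ in $\mathcal M$, Lemmas 3.2 and 3.1 show that the stopping times converge a.s. The stopped values then converge in $L^1$, because $Y$ is continuous on $[0,\infty]$ with integrable supremum. Schauder's theorem gives a solution.

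*Uniqueness.* Let $\mu_1,\mu_2$ be solutions, with Laplace transforms $L_1,L_2$. Put $\ell=Nl_1/l_2$ and use
$$\frac{y_i}{\ell+\sum_jy_j}=\int_0^\infty e^{-\ell u}\,y_i\,e^{-u\sum_jy_j}\,du .$$
If an agent uses the rule of $\mu_j$ and the others use that of $\mu_n$, the relative part of her payoff is
$$\frac{(1-\theta)N}{l_2}\int_0^\infty e^{-\ell u}(-L_j')L_n^{N-1}\,du.$$
The rest of her payoff does not depend on the others, so it cancels when the two equilibrium inequalities are added. With $\Delta=L_1-L_2$ and $w(u)=e^{-\ell u}\sum_{j=0}^{N-2}L_1^jL_2^{N-2-j}$, their sum gives
$$0\le-\int_0^\infty w\,\Delta'\Delta\,du=\frac12\int_0^\infty w'\Delta^2\,du .$$
The boundary terms vanish because $\Delta(0)=0$ and $w(\infty)=0$. As $w'\le-\ell w<0$, we get $\Delta=0$, so $\mu_1=\mu_2$. ∎

### C. Uniqueness without symmetry

**Theorem 3.2.** *There is $N_0$, depending only on the parameters, such that for $N\ge N_0$ the strategy set $\mathcal T^{\rm eq}$ is the only equilibrium of Problem (I). It has the form $\tau_i=T^i_{a_N}$ for a deterministic boundary with $\sup_{t\ge0}|a_N(t)-b|\le C/N$.*

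*Proof.* Take any equilibrium with $N$ large, and let $\mu_i$ be the law of $y_i$. Put $\widehat A^i(y)=yA^i(y\wedge B)/(y\wedge B)$. Then $\widehat A^i(y)/(\delta y)=\pi_i+O(1/N)$ uniformly, and the logarithm of this ratio is $O(1/N)$-Lipschitz in $\log y$. Both properties pass to the function $P_i$ defined by $I_{\widehat A^i}(y)=\frac{k-1}kyP_i(y)$. Thus
$$\tau_{\widehat A^i}=\inf\{t:X_tP_i(D_tX_t)\ge\widehat K\}=T_{a_i},$$
where $\log a_i(t)$ is the unique root $u$ of
$$u+\log P_i(e^{u-\beta t})=\log\widehat K .$$
For large $N$ the left side increases in $u$ with slope at least $1/2$. Consequently $a_i=b_{\pi_i}+O(1/N)$, the function $a_i$ is slow with values in $[\widehat K/(2g(0)),B]$, and
$$\|\log a_i-\log a_j\|_\infty\le2\|\log P_i-\log P_j\|_\infty\le2\|\log A^i-\log A^j\|_\infty .$$
The functionals $F_{A^i}$ and $F_{\widehat A^i}$ agree on stopping times bounded by $T_B$. By (6) and $a_i\le B$, both maximizers are of this kind. Hence $\tau_i=T_{a_i}$.

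The sums $S_i$ and $S_j$ differ in one independent summand. They therefore admit a coupling with mean distance $\mathcal W_1(\mu_i,\mu_j)/N$. Apply both rules to the same Brownian motion. Lemmas 2.2 and 3.2 give
$$\mathcal W_1(\mu_i,\mu_j)\le C\|a_i-a_j\|_\infty\le\frac{C'}N\mathcal W_1(\mu_i,\mu_j).$$
For $N>C'$ all the $\mu_i$ coincide. Then so do the $A^i$, and the equilibrium is symmetric.

Let $\pi$ be the common value of the $\pi_i$. Lemma 2.2 gives $\mathbb Ey_j=\mathsf m(\pi)+O(1/N)$. Since $y_j\le B$, we have $\operatorname{Var}S_i=O(1/N)$, so $\pi=g(\mathsf m(\pi))+O(1/N)$. As $g\circ\mathsf m$ is nonincreasing, $|\pi-p|=O(1/N)$. This proves the bound on the boundary. ∎

**Proposition 3.1.** *For $N=2$, Problem (I) can have an asymmetric equilibrium.*

*Proof.* Take $\theta=0$, $x=\sigma=\beta=1$, $\alpha=-9$, $l_1=1/10$, $l_2=2$ and $K=2/3$. Let $\tau_1=0$, and let $\tau_2$ be the best response.

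Agent 2's reward $Y/(1.1+Y)-KD$ is a.s. nonnegative at $\tau_2$, since she may always choose never to sell. As $y/(1.1+y)\le\sqrt y/2$, this forces $e^{\tau_2}X_{\tau_2}\ge16/9$ on $\{\tau_2<\infty\}$. Thus $\tau_2>0$. Since $(e^tX_t)^{17}$ is a martingale, $\mathbb P(\tau_2<\infty)\le(9/16)^{17}<1/10$.

For agent 1, the weighted arithmetic–geometric mean inequality gives
$$\phi_0(Y_t)=\frac{Y_t}{0.1+Y_t}\le\frac{10}{11}Y_t^{1/11}\le\frac{10}{11}\Big(\frac1{11}e^{9t}X_t+\frac{10}{11}D_t\Big).$$
Since $e^{9t}X_t$ is a martingale, $\phi_0(1)-\mathbb E\phi_0(Y_\tau)\ge\frac{100}{121}\mathbb E[1-D_\tau]$. Also $\phi_s(1)\ge\mathbb E\phi_s(Y_\tau)$ for all $s$, by (3). Hence
$$\phi^1(1)-\mathbb E\phi^1(Y_\tau)\ge\tfrac{90}{121}\,\mathbb E[1-D_\tau]\ge K\,\mathbb E[1-D_\tau],$$
so $\tau_1=0$ is a best response. ∎

## IV. Asymptotic analysis of $\epsilon$-Nash equilibrium

In Sections IV and V we assume $x<b$. Put
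$$\omega_n=\mathbb ED_{T_b}^n=(x/b)^{\rho_n},\qquad v=\operatorname{Var}Y_{T_b}=b^2\omega_2-m^2,\qquad g_1=g'(m),\qquad g_2=g''(m),$$
$$h_0=\frac bp\Big(g_1m-\frac{g_2v}2\Big)<0,\qquad h_1=\frac{g_1b^2(2-\rho_2)}{p(k-1)},\qquad\chi=\frac{(1-k)bg_1}p>0 .$$
Let $\mathcal T^{\rm cor}$ be the strategy set in which each agent sells when her price first reaches
$$b+\frac1N\Big(\frac{h_0-\chi h_1\omega_2}{1+\chi\omega_1}+h_1e^{-\beta t}\Big). \tag{8}$$

**Theorem 4.1.** *If $x<b$, then*
$$\epsilon_N(\mathcal T^*)=\frac\kappa{N^2}+O(N^{-3}),\qquad\epsilon_N(\mathcal T^{\rm cor})=O(N^{-4}),$$
*where*
$$\kappa=\frac{p(k-1)}{2b}\big(h_0^2\omega_1+2h_0h_1\omega_2+h_1^2\omega_3\big)>0 .$$

*Proof.* Fix $\eta_0,\eta_1\in\mathbb R$, and let all agents except $i$ use the boundary $b+(\eta_0+\eta_1D_t)/N$. For large $N$, such a boundary is slow and lies in $(x,B)$. By (6) it suffices to consider deviations $\tau\le T_B$. For these, (1) gives
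$$\mathbb EY_\tau^n=\mathbb EY_{T_b}^n+\mathbb E[D_\tau^nf_n(X_\tau)],\qquad f_n(z)=z^n-b^n(z/b)^{\rho_n}. \tag{9}$$
Note that $f_n(b)=0$ and $f_n'(b)=(n-\rho_n)b^{n-1}$.

*Step 1: expansion of the payoff.* By (9) and Lemma 2.2, for $j\neq i$,
$$\mathbb Ey_j=m+\frac{m_1}N+O(N^{-2}),\qquad\operatorname{Var}y_j=v+O(N^{-1}),$$
where $m_1=(1-k)(\eta_0\omega_1+\eta_1\omega_2)$. The $y_j$ are independent and bounded. So the first four moments of $S_i-m$ are $(m_1-m)/N$, $v/N$, $0$ and $0$, each up to $O(N^{-2})$. Taylor's formula for $g$ and $g'$ yields
$$\phi^i(y)=py+\frac{c_\eta y+g_1y^2}N+r(y),\qquad c_\eta=g_1(m_1-m)+\frac{g_2v}2,$$
with $|r'|+|r''|\le CN^{-2}$ on $[0,B]$. By (5) and (9), up to a term independent of $\tau$,
$$\mathcal J_i(\tau,\tau_{-i})=\mathbb E[D_\tau\Psi(D_\tau,X_\tau)]+\mathbb Er(Y_\tau),\qquad\Psi(d,z)=-q_p(z)+\frac{c_\eta f_1(z)+g_1d\,f_2(z)}N. \tag{10}$$

*Step 2: a response within $O(N^{-4})$ of the optimum.* For $d\in[0,1]$ put $z_d=b+\xi(d)/N$, where
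$$\xi(d)=\frac{c_\eta f_1'(b)+g_1d\,f_2'(b)}{q_p''(b)}=h_0-\chi(\eta_0\omega_1+\eta_1\omega_2)+h_1d .$$
Then $\partial_z\Psi(d,z_d)=O(N^{-2})$. The function $\psi(d)=\Psi(d,z_d)$ satisfies
$$\psi(d)=\frac{q_p''(b)\,\xi(d)^2}{2N^2}+O(N^{-3}),\qquad\psi'(d)=O(N^{-2}). \tag{11}$$
For large $N$ we have $\partial_z^2\Psi\le-c$ on $[b/2,B]$ and $\Psi\le-c$ on $[0,b/2]$. Hence
$$\Psi(d,z)\le\psi(d)-c(z-z_d)^2+CN^{-4},\qquad0\le z\le B .$$

Let $\hat a(t)=b+\xi(D_t)/N$, $\hat\tau=T_{\hat a}$ and $\varrho=\big(\mathbb E[D_\tau(X_\tau-\hat a(\tau))^2]\big)^{1/2}$. Lemma 2.2 gives $\mathbb E|D_\tau-D_{\hat\tau}|\le C\varrho$. By (11), the map $d\mapsto d\,\psi(d)$ is $O(N^{-2})$-Lipschitz. Applying (4) to $r$, we obtain from (10)
$$\mathcal J_i(\tau,\tau_{-i})-\mathcal J_i(\hat\tau,\tau_{-i})\le-c\varrho^2+CN^{-2}\varrho+CN^{-4}\le C'N^{-4}. \tag{12}$$

*Step 3: the two strategy sets.* For the coefficients in (8) we have $\xi(d)=\eta_0+\eta_1d$. So $\hat\tau$ is agent $i$'s rule in $\mathcal T^{\rm cor}$, and (12) is the second claim.

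For $\mathcal T^*$ take $\eta_0=\eta_1=0$. We have $\Psi(d,b)=0$, and $\mathbb E|D_{\hat\tau}-D_{T_b}|=O(1/N)$ by Lemma 2.2. Thus (4), (10) and (11) give
$$\mathcal J_i(\hat\tau,\tau_{-i})-\mathcal J_i(T_b,\tau_{-i})=\frac{q_p''(b)}{2N^2}\,\mathbb E\big[D_{T_b}(h_0+h_1D_{T_b})^2\big]+O(N^{-3}).$$
Together with (12), this is the first claim. The expectation is positive, since $h_0\ne0$ and the law of $T_b$ on $(0,\infty)$ is nonzero and atomless. ∎

## V. Centralized deviations

An agent who observes the other assets can forecast their proceeds. Let $y_j^*=Y^j_{T^j_b}$ and
$$M^j_t=\mathbb E[y^*_j\mid\mathcal F_t]=b^{1-k}D_{t\wedge T^j_b}\big(X^j_{t\wedge T^j_b}\big)^k\in[0,b],\qquad V(t)=\operatorname{Var}M^j_t .$$
Since $V(t)>0$ for $t>0$, the constant
$$\Lambda=\frac{(k-1)b\,g_1^2}{2p}\,\mathbb E\big[D_{T_b}V(T_b)\big]$$
is positive.

Fix an agent $i$ and let $\mathcal G=\sigma(W^j:j\ne i)$. The process $W^i$ remains a Brownian motion in the filtration $(\mathcal F_t\vee\mathcal G)$. So the estimates of Section II hold for $\tau\in\mathcal S$, conditionally on $\mathcal G$.

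Let $\Pi$ be a compact neighborhood of $p$ on which $x<b_\pi\le3B/4$. For $\pi\in\Pi$ and $z\ge0$,
$$|z^k-b_\pi^k|\le C\big(q_\pi(z)+\sqrt{q_\pi(z)}\big),\qquad(z-B)^+\le Cq_\pi(z).$$
Moreover $R_\pi$ and its conditional version lie in $[0,\pi x+K]$. Therefore (5), Lemma 2.2 and the Cauchy–Schwarz inequality give, for $\tau\in\mathcal S$ and $\mathcal G$-measurable $Z\ge0$,
$$\mathbb E|Y_\tau-Y_{T_{b_\pi}}|\le C\sqrt{R_\pi(\tau)},\qquad\mathbb E(Y_\tau-B)^+\le CR_\pi(\tau), \tag{13}$$
$$\mathbb E\big[Z\,|D_\tau-D_{T_{b_\pi}}|\big]\le C\|Z\|_2\sqrt{R_\pi(\tau)}. \tag{14}$$

**Lemma 5.1.** *If a sequence of decentralized strategy sets has $\epsilon_N=O(1/N)$, then, uniformly in $j$,*
$$\pi_j\to p,\qquad\mathbb E|y_j-y_j^*|\to0,\qquad\mathbb E(y_j-B)^+=O(1/N).$$

*Proof.* We have $\pi_jy-Cy^2/N\le\phi^j(y)\le\pi_jy$. Comparing $\tau_j$ with $T_{b_{\pi_j}}$, whose proceeds are at most $B$, gives $R_{\pi_j}(\tau_j)=O(1/N)$. Put $\pi=\pi_1$. Since $|\pi_j-\pi|\le C/N$ and $|R_\pi-R_{\pi'}|\le2x|\pi-\pi'|$, also $R_\pi(\tau_j)=O(1/N)$. Hence
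$$(\pi-p)(\mathbb Ey_j-m)=J_\pi(\tau_j)-J_\pi(T_b)+R_p(\tau_j)\ge-O(1/N).$$

Let $\bar m=\frac1N\sum_j\mathbb Ey_j\le x$. The $y_j$ are independent and dominated by the identically distributed integrable variables $\sup_tY^j_t$. Truncation gives $\mathbb E|S_1-\bar m|\to0$, so $\pi=g(\bar m)+o(1)$. Averaging the last display over $j$ yields
$$(g(\bar m)-g(m))(\bar m-m)\ge-o(1).$$
As $g'\le-c$ on $[0,x]$, we get $\bar m\to m$ and $\pi\to p$. Then $R_p(\tau_j)\to0$. The remaining claims follow from (13), applied at $p$ and at $\pi$ respectively. ∎

**Theorem 5.1.** *Let $x<b$. Every sequence of decentralized strategy sets satisfies*
$$\liminf_{N\to\infty} N\bar\epsilon_N\ge\Lambda .$$
*For each of $\mathcal T^*$, $\mathcal T^{\rm cor}$ and $\mathcal T^{\rm eq}$, we have $N\bar\epsilon_N\to\Lambda$.*

*Proof.* For the lower bound we may assume that the lower limit is finite and pass to a subsequence attaining it. Since $\epsilon_N\le\bar\epsilon_N$, Lemma 5.1 then applies. It also applies to the three named strategy sets. Write $\pi=\pi_i$, $T=T_{b_\pi}$, $q=q_\pi$, $R=R_\pi(\tau)$ and $H=2\widehat K/g(B)\ge B$.

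*Step 1: the fluctuation.* Let $\zeta_t=\frac1N\sum_{j\ne i}(M^j_t-m)$ and $\bar\zeta=\sup_t|\zeta_t|$. Independence and Doob's inequality give $\|\bar\zeta\|_4=O(N^{-1/2})$. Also $d\langle\zeta\rangle_t\le(C/N)\,dt$. By Itô's formula,
$$\mathbb E[D_\tau\zeta_\tau^2]=\mathbb E\int_0^\tau D_t\big(d\langle\zeta\rangle_t-\beta\zeta_t^2\,dt\big).$$
Compare this with the same identity at $T_b^i$, which is independent of $\zeta$. Using (14) with $Z=\bar\zeta^2+1/N$, we get for all $\tau\in\mathcal S$
$$\mathbb E[D_\tau\zeta_\tau^2]=\frac{N-1}{N^2}\,\mathbb E[D_{T_b}V(T_b)]+O\Big(\frac{\sqrt{R_p(\tau)}}N\Big). \tag{15}$$

We next show that
$$\Gamma:=g(S_i)-\pi=g_1\zeta_\infty+e_1+e_2,\qquad\|e_1\|_2=o(N^{-1/2}),\quad\|e_2\|_1=O(1/N), \tag{16}$$
with $e_2=0$ if all $y_j\le B$. Let $\widehat S=\frac1N\sum_{j\ne i}(y_j\wedge B)$, and let $e_2$ be $g(S_i)-g(\widehat S)$ minus its mean. Lemma 5.1 gives the bound on $e_2$ and shows $\mathbb E\widehat S\to m$. Since $\|\widehat S-\mathbb E\widehat S\|_4=O(N^{-1/2})$, Taylor's formula gives
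$$\big\|g(\widehat S)-\mathbb Eg(\widehat S)-g_1(\widehat S-\mathbb E\widehat S)\big\|_2=o(N^{-1/2}).$$
By independence, $\|\widehat S-\mathbb E\widehat S-\zeta_\infty\|_2^2\le\frac BN\max_j\mathbb E|y_j-y_j^*|=o(1/N)$. This proves (16).

*Step 2: the gain.* Put $G(\tau)=\mathcal J_i(\tau,\tau_{-i})-\mathcal J_i(T,\tau_{-i})$ and $f(z)=z-b_\pi(z/b_\pi)^k$. On $[0,H]$ we have $|f|\le C\sqrt q$, and $\phi_{S_i}(y)=(\pi+\Gamma)y+r(y)$ with $|r'|+|r''|\le C/N$. Apply (1), (4) and (5) conditionally on $\mathcal G$, and then (14). For $\tau\in\mathcal S$ with $\tau\le T_H$, this gives $R=\mathbb E[D_\tau q(X_\tau)]$ and
$$G(\tau)=-R+\mathbb E[\Gamma D_\tau f(X_\tau)]+O(\sqrt R/N). \tag{17}$$

For $\tau\in\mathcal S^i$ the middle term vanishes by independence, so $G(\tau)\le CN^{-2}$. By (6) this covers the best response, and hence $-\epsilon_N\le G(\tau_i)\le CN^{-2}$. The three named strategy sets have $\epsilon_N=O(N^{-2})$. It therefore suffices to show $\sup_{\mathcal S}G\ge(\Lambda-o(1))/N$ in general, and the reverse inequality for those three.

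Insert (16) into (17) and condition $\zeta_\infty$ on $\mathcal F_\tau$. Uniformly in $\tau\le T_H$,
$$G(\tau)=\mathbb E\big[D_\tau\big(g_1\zeta_\tau f(X_\tau)-q(X_\tau)\big)\big]+\mathbb E[e_2D_\tau f(X_\tau)]+o(N^{-1/2})\sqrt R. \tag{18}$$
For $z=b_\pi+w\in[0,H]$, Taylor's formula gives
$$uf(z)-q(z)=\gamma u^2-\frac{(k-1)\pi}{2b_\pi}\Big(w+\frac{b_\pi}\pi u\Big)^2+O(|u|w^2+|w|^3),\qquad\gamma=\frac{(k-1)b_\pi}{2\pi}. \tag{19}$$

*Step 3: lower bound.* Let $w_t$ be $-(b_\pi/\pi)g_1\zeta_t$ truncated to $[-N^{-1/4},N^{-1/4}]$, and take
$$\tau=\inf\{t:X_t\ge b_\pi+w_t\}\in\mathcal S.$$
For large $N$ we have $\tau\le T_H$, and $X_\tau=b_\pi+w_\tau$ on $\{\tau<\infty\}$. So $R=O(1/N)$, and hence $R_p(\tau)\to0$. The term with $e_2$ in (18) is $O(N^{-5/4})$.

Truncation is active only when $|\zeta_\tau|\ge cN^{-1/4}$. Thus (19) gives
$$g_1\zeta_\tau f(X_\tau)-q(X_\tau)=\gamma g_1^2\zeta_\tau^2+O(N^{1/4}\bar\zeta^3),$$
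and the remainder has mean $O(N^{-5/4})$. By (15), (18) and $\pi\to p$, we conclude that $G(\tau)=(\Lambda+o(1))/N$.

*Step 4: upper bound.* For the three named strategy sets and large $N$, all $y_j\le B$. Then $e_2=0$ and $H\phi_{S_i}'(H)\ge\widehat K$. By Lemma 2.1, applied conditionally on $\mathcal G$, we may restrict to $\tau\le T_H$. Since $G(T)=0$, we may also assume $G(\tau)\ge0$. Then (17) and $\|\Gamma\|_2=O(N^{-1/2})$ force $R=O(1/N)$, so $R_p(\tau)\to0$ uniformly.

If the left side of (19) is nonnegative, then $|w|\le C|u|$. Hence it is always at most $\gamma u^2+C|u|^3$. By (18) and (15),
$$G(\tau)\le\gamma g_1^2\,\mathbb E[D_\tau\zeta_\tau^2]+o(1/N)=\frac{\Lambda+o(1)}N .$$
These strategy sets are symmetric, so the same bound holds for every agent. ∎

## VI. Conclusion

The selling game of [1] has a unique symmetric decentralized equilibrium for every $N\ge2$, and no other decentralized equilibrium for large $N$. When $x<b$, the mean-field threshold has error of exact order $N^{-2}$, and one exponential correction term together with a constant shift reduces this to $O(N^{-4})$. Against centralized deviations, $\Lambda/N$ is the best asymptotic error that decentralized rules can achieve. We have not treated the game in which every agent uses a centralized stopping time, and we leave the existence of its exact equilibria open.
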